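# Bottom-up learning of perfect POMDP models from a near-optimal amount of random exploration

Claude

*Autonomous unpublished manuscript*

Itoh, Fukumoto, Wakuya and Furukawa (2015) proved that, in a deterministic POMDP without action-observation loops, a lower layer can be completed to a perfect hierarchical model. Their theorem asserts existence only. We prove that a smallest perfect model is actually learned from one trajectory of random actions. Up to a polylogarithmic factor, the required length is the hitting time of the environment multiplied by the description length of the upper layers, and this rate is optimal. Loops of every order except the first are allowed. Stochastic observations drawn from a known finite family of laws are also allowed, with optimal dependence on the noise. If first-order loops are present, exponentially many steps can be necessary.

**Keywords:** partially observable Markov decision processes, hierarchical models, bottom-up learning, sample complexity.

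## 1. Introduction

An agent in an unknown partially observable Markov decision process (POMDP) must build its model from its own actions and observations. In bottom-up learning, it first fixes a lower layer that captures local structure. It then adds a layer that supplies the missing information.

Itoh *et al.* (2015, Theorem 3) justified this approach for deterministic environments without action-observation loops (ao-loops). They singled out the transitions called OPM, which are predictable in both directions. For any first layer that predicts these transitions correctly, they showed that some second layer ignores them and still yields perfect prediction. As they note, the theorem does not say how to learn that layer. They also left open the treatment of ao-loops and of probabilistic environments.

The gap between existence and learning is substantial. A model can fit a long history and still fail on an action sequence that the agent is very unlikely to try. This can happen even if every transition of the environment has been used many times.

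We show that first-order ao-loops are the only obstacle. Let $H$ be the largest expected time needed to use a prescribed transition, and let $K$ be the largest number of states that the first layer confuses. In a deterministic environment without first-order ao-loops,

$$O\big(H\,\log^6(2K)\,\log(2|\mathcal M|/\alpha)\big)$$

random steps suffice to learn a perfect model with probability $1-\alpha$. Here $\mathcal M$ is any class of candidates that contains a smallest perfect model, and we give explicit classes with this property. The result strengthens the theorem of Itoh *et al.* in three ways.

- Existence becomes a finite-sample guarantee (Theorem 2). The guarantee covers their own algorithm when its optimization step is solved exactly (Theorem 4).
- All higher-order ao-loops are allowed, and the learner finds out which transitions to ignore (Theorem 3).
- Observations may be stochastic (Theorems 2 and 3).

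The main technical step is Theorem 1: random exploration separates any two hidden states within $O(H\log^6(2K))$ expected steps. Our guarantees concern the amount of experience. We do not claim polynomial computation time.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithm and its guarantees, Section 5 gives lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Related work

The closest work is that of Itoh *et al.* (2015). We use their layered architecture and their notions of ao-loops and OPM transitions. Preferring models with few configurations is also their idea. They use a version of it as an experimental heuristic in their Section 5.2.2, and we prove that it leads to exact learning. Holmes and Isbell (2006) represent every deterministic POMDP by a looping suffix tree, which they infer from a sufficiently rich history.

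Several algorithms learn automata exactly without a reset. Rivest and Schapire (1993) need a teacher, except for permutation automata. Dean *et al.* (1995) allow noise but need a distinguishing sequence. Ron and Rubinfeld (1997) need neither, and their running time is polynomial in the cover time. These algorithms are computationally efficient, but they choose their own experiments. Theorem 6 shows that a small cover time is not enough when the actions are random. Freund *et al.* (1997) learn from random walks, assuming randomly chosen state labels.

Standard guarantees for probabilistic automata and regular decision processes depend on a parameter that measures how distinguishable the states are (Clark and Thollard, 2004; Ronca and De Giacomo, 2021; Deb *et al.*, 2024). Murjani and Patel (2026) decide whether a policy can distinguish two given models at all. Travers and Crutchfield (2011) and Berlinkov (2014) study synchronization to the hidden state, at rates that depend on the machine. Theorem 1 instead derives distinguishability from the hitting time. We know of no earlier bound of this kind with only a polylogarithmic loss.

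Occam's razor (Blumer *et al.*, 1987) bounds the average error of a short consistent model, whereas we need correctness on every action sequence. Our proofs borrow state counting from checking experiments (Hennie, 1964), square-root likelihood ratios from Barron and Cover (1991), and the iteration of stopping times from John and Nirenberg (1961).

## 3. Problem setup

### 3.1. Environment

An environment $E$ has finite sets $S$, $A$ and $O$ of states, actions and observations. Action $a$ in state $s$ produces an observation $o$ with law $\gamma(s,a)$, and the state becomes $\delta(s,a,o)$. The laws belong to a known finite set $\Gamma$. We fix $\kappa\in(0,1]$ such that

$$\sum_{o}\sqrt{p(o)p'(o)}\le 1-\kappa\qquad\text{for all distinct }p,p'\in\Gamma. \tag{1}$$

Deterministic POMDPs are the case in which $\Gamma$ consists of the point masses and $\kappa=1$.

A *word* is a finite sequence of action-observation pairs. It is *possible* from $s$ if its observations have positive probability under its actions. We write $s\to_q s'$ if the nonempty word $q$ is possible from $s$ and leads to $s'$.

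**Definition 1.** (*ao-loop*) A *first-order ao-loop* is a path $s\to_q s'\to_q s'$ with $s\ne s'$. An *ao-loop of order $n\ge2$* is a path $s_1\to_q\cdots\to_q s_n\to_q s_1$ through $n$ distinct states.

### 3.2. Goal of learning

**Definition 2.** (*Perfect prediction*) A model is *perfect* at time $t$ if, for every finite sequence of future actions, it gives the true law of the resulting observations.

For deterministic environments this is the definition of Itoh *et al.* A perfect model remains perfect at all later times.

### 3.3. Agent

**3.3.1. Layer 1.** The first layer $M^1$ is an arbitrary fixed finite state machine. It has a set $B$ of beliefs, an update function $U^1:B\times A\times O\to B$, and a prediction function $P^1:B\times A\to\Gamma$. With belief $b$, the agent takes action $a$ with a fixed probability $\mu(a\mid b)>0$. Uniformly random actions are one example.

The extended state $(s,b)$ eventually enters a closed strongly connected region. As in Itoh *et al.*, we consider only the time after this has happened, and we call its start time 0.

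Within this region, we identify extended states that have the same belief and the same law of observations for every action sequence. Let $X$ be the resulting set, whose elements we again call states. Laws and successors are well defined on $X$, and we write $xq$ for the state reached from $x$ by a possible word $q$. The *fiber* $X_b$ is the set of states with belief $b$. Put

$$N=|X|,\qquad K=\max_b|X_b|,\qquad \ell=\lceil\log_2K\rceil+2 .$$

A *transition* is a triple $(x,a,o)$ such that $ao$ is possible from $x$. The *hitting time* $H$ is the maximum, over starting states and transitions, of the expected number of steps up to and including the first use of that transition.

**3.3.2. Layer 2 and higher.** A second layer has initial belief 1 and a table of *rows*. Row $(b,a,j)$ applies when layer 1 has belief $b$, the action is $a$, and layer 2 has belief $j$. It specifies a law in $\Gamma$ and, for each observation in the support of that law, the next belief of layer 2.

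The layer is *awake* on the pairs $(b,a)$ that occur in its table. On every other pair it keeps its belief, and $P^1(b,a)$ is the prediction. The *configurations* are the pairs $(b,j)$ reachable from the initial pair by arbitrary actions and by observations that the model itself considers possible. The table must have a row for every configuration and every action on which the layer is awake there.

More generally, a *model* is a finite set of configurations, all reachable from an initial one. Each configuration $y$ carries a belief $b$ of layer 1. For each action $a$ it has a predicted law $\gamma(y,a)\in\Gamma$. For each $o$ in the support of this law it has a successor $yao$ with belief $U^1(b,a,o)$. The initial configuration carries the belief at time 0. Every stack of layers on top of $M^1$ is a model in this sense.

A perfect model has at least $N$ configurations (Lemma A1). We call a model *minimal perfect* if it is perfect at time 0 and has exactly $N$ configurations.

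## 4. Bottom-up learning algorithm

**Algorithm 1.** The inputs are a finite class $\mathcal M$ of models, a length $T$, and $\alpha\in(0,1)$.

- **Step 1.** Explore for $T$ steps.
- **Step 2.** For each model in $\mathcal M$, compute the likelihood of the observations given the actions.
- **Step 3.** Retain the models whose likelihood is at least $\alpha/(2|\mathcal M|)$ times the largest one.
- **Step 4.** Return a retained model with the fewest configurations, in the configuration that it reaches at time $T$.

In a deterministic environment, Step 3 retains exactly the models that made no error, provided there is one.

### 4.1. Separating hidden states

Let $x$ and $y$ be states or configurations with the same belief, and let $q$ be possible from $x$. They *agree along* $q$ if $\gamma(xu,a)=\gamma(yu,a)$ for every prefix $uao$ of $q$.

Let $\mathbb P_x$ and $\mathbb E_x$ refer to exploration from $x$, and let $q_t$ be the word formed by the first $t$ steps. The *separation time* $\tau(x,y)$ is the least $t$ such that $x$ and $y$ do not agree along $q_t$.

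**Theorem 1.** *If $E$ has no first-order ao-loop, then any two distinct states $x,y$ in the same fiber satisfy*

$$\mathbb E_x\,\tau(x,y)\le 57600\,\ell^6H.$$

The proof is in Section A2. The difficulty is that $H$ describes the motion of one state, while $\tau$ depends on the motion of a pair. We embed each fiber in a Euclidean space so that typical words almost preserve distances, and we cluster nearby states. A cluster can be carried to any location, so all clusters have comparable size. A small increase in the clustering threshold must then double the largest cluster. This can happen only $\log_2K$ times, so no two states can have been close initially.

### 4.2. Learning a perfect model

**Theorem 2.** (*Main theorem*) *Let $E$ have no first-order ao-loop, let $M^1$ be arbitrary, and let $\mathcal M$ contain a minimal perfect model. Put $C=6\cdot10^6$. If*

$$T\ \ge\ \frac{C\,\ell^6H}{\kappa}\,\ln\frac{2|\mathcal M|}{\alpha}, \tag{2}$$

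*then, with probability at least $1-\alpha$, Algorithm 1 returns a model that is perfect at time $T$ and has exactly $N$ configurations.*

The proof is in Section A3. By Theorem 1, one configuration cannot imitate two states for long. A successful model with at most $N$ configurations therefore has none to spare, and it must be an exact copy of $X$. The candidates in $\mathcal M$ may have loops of any order. We have not optimized $C$ or the exponent 6.

### 4.3. Adding a second layer

We next give explicit classes for which the hypothesis on $\mathcal M$ holds. Let $r$ be the largest support size of a law in $\Gamma$. Let $\mathcal M_R$ be the class of second layers with at most $R$ rows and beliefs in $\{1,\dots,rR+1\}$.

**Theorem 3.** *Let $E$ have no first-order ao-loop and let $M^1$ be arbitrary. A minimal perfect second layer exists. Let $R^*\le N|A|$ be the fewest rows in such a layer, and let $R\ge R^*$. Run Algorithm 1 on $\mathcal M_R$, breaking ties in favor of fewer rows. If*

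$$T\ge\frac{C\ell^6H}{\kappa}\Big(R\ln\big(2|B||A||\Gamma|(rR+1)^{r+1}\big)+\ln\frac2\alpha\Big),$$

*then, with probability at least $1-\alpha$, the result is perfect, has $N$ configurations, and has at most $R^*$ rows.*

The proof is in Section A4. The pairs on which the layer sleeps are learned along with its table.

We recall the fixed rule that Itoh *et al.* use instead. In a deterministic environment, a pair $(b,a)$ with $X_b\ne\emptyset$ is *OP* if all states of $X_b$ give the same observation under $a$. It then leads to a unique belief $b'$. It is *OPM* if some OP pair also leads from $b'$ to $b$. Their algorithm estimates the OPM pairs from the history and deletes the corresponding steps. It fits the second layer to the remaining history $h'$.

This rule fails in the presence of higher-order loops. For example, take a first layer with one belief and an environment consisting of one bit. One action displays the bit, and another flips it silently. The flip is OPM, but it cannot be ignored. Without ao-loops, however, the rule leads to exact learning.

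**Theorem 4.** *Let $E$ be deterministic without ao-loops, and let $M^1$ predict correctly on OPM pairs. Let $D$ be the set of non-OPM pairs $(b,a)$ with $X_b\neq\emptyset$, and let $k\ge K$. Consider the second layers with beliefs $1,\dots,k$ that are awake on exactly the pairs occurring in $h'$ and make no error on $h'$. Choose one with the fewest configurations. If*

$$T\ge C\ell^6H\Big(k|D|\ln(k|O|)+\ln\frac{4|B||A|}{\alpha}\Big),$$

*then, with probability at least $1-\alpha$, such a layer exists and the chosen model is perfect at time $T$. No perfect second layer has fewer than $K$ beliefs.*

The proof is in Section A5. It also recovers the existence theorem of Itoh *et al.*

### 4.4. Higher layers and time complexity

Layers that have already been fixed can be treated as a single machine $M^1$, so the theorems apply at every level. Theorem 2 also covers several new layers at once. If a minimal perfect stack has a description of at most $n$ bits, we can use a class with $|\mathcal M|<2^{n+1}$.

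Algorithm 1 enumerates $\mathcal M$, which takes time exponential in the description length. A general polynomial-time implementation is unlikely, because Example 1 below contains the problem of learning parity with noise.

## 5. Examples and lower bounds

In both examples a state is a pair $(i,c)$. The position $i$ advances cyclically through $1,\dots,m$, and $c$ is a hidden bit. Layer 1 tracks the position and predicts a blank observation. The observation is indeed blank at every position except $m$. A *lap* is a passage through positions $1,\dots,m$, and $\mu$ is uniform.

### 5.1. Optimality of the rate

**Example 1.** (*Parity ring*) This construction adapts the parity automata of Kearns *et al.* (1994). Fix $m>n\ge4$, a noise level $\nu\in\{0\}\cup[1/4,1/2)$, and $\theta\in\{0,1\}^n$. The actions are 0 and 1, and the initial state is $(1,0)$.

- At a position $i\le n$, action $a$ replaces $c$ by $c\oplus\theta_ia$.
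- At positions $n<i<m$, the bit is unchanged.
- At position $m$, the observation $o$ is $c$, flipped with probability $\nu$. The bit then becomes $c\oplus o$.

Here $K\le2$ and $\kappa=1-2\sqrt{\nu(1-\nu)}$. Let $\mathcal M$ consist of the $2^n$ second layers that track $c$, one for each $\theta$. Each is minimal perfect for its environment and has at most $4(n+1)$ rows. The running sums modulo 2 of the nonblank observations are noisy parities of known, independent, uniform vectors.

**Theorem 5.** *These environments have no first-order ao-loop, and they have no ao-loop at all if $\nu=0$. They satisfy $H\le65m$. Suppose that a learner outputs a perfect model after $T$ steps with probability at least $1/2$ for every $\theta$. Then, even if it chooses its actions,*

$$T\ge\frac{mn}{8\kappa}\ge\frac{H\log_2|\mathcal M|}{520\,\kappa}.$$

*Proof.* The two states of a first-order loop would have the same position. Every action-observation pair acts injectively on the bit, so there is no such loop. The word of a higher-order loop must contain a nonblank observation, which determines its starting position. If $\nu=0$, the first such observation also determines the starting bit, so there is no such loop either.

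If $\nu=0$, the bit at a given position is either always zero or uniform. If $\nu>0$, the bit at the start of a lap is the noise bit of the previous lap. In both cases, two consecutive laps use any given transition with probability at least $\frac14\cdot\frac12\cdot\frac14$. Hence $H\le m+32\cdot2m$.

A perfect model determines $\theta$. Indeed, condition on any possible completion of the current lap, and compare the all-zero lap with the lap whose only action 1 is at position $i$. Their final observations have the same law exactly when $\theta_i=0$.

For uniform $\theta$, Fano's inequality therefore requires at least $n/2-1\ge n/4$ bits of information. There are at most $T/m$ nonblank observations. Each supplies at most $1-h_2(\nu)\le1-4\nu(1-\nu)\le2\kappa$ bits, where $h_2$ is the binary entropy. ∎

Thus (2) is optimal in the worst case up to the factor $O(\ell^6)$, and up to a constant for bounded $K$. This holds already in the class studied by Itoh *et al.*

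### 5.2. First-order loops cannot be allowed

**Example 2.** (*Overwriting ring*) Fix $m\ge2$ and $\theta\in\{0,1\}$, and start at $(1,\theta)$. At positions $i<m$, the three actions keep the bit, set it to 0, and set it to 1. At position $m$, every action displays the bit and then sets it to $\theta$.

**Theorem 6.** *These two environments have $K=2$ and $H\le10m$. Under random exploration, a learner that outputs a perfect model with probability at least $2/3$ in both needs $T\ge m\,3^{m-2}$.*

*Proof.* Each lap uses any given transition with probability at least $1/9$, so $H\le m+9m$. The two values of the bit are distinguished by keeping it until position $m$, so $K=2$.

No model is perfect for both environments, since a lap that always keeps the bit displays $\theta$. The laws of the two histories must therefore have total variation distance at least $1/3$. Under the same actions, the histories coincide unless some completed lap begins with $m-1$ keep actions. This event has probability at most $(T/m)3^{1-m}$. ∎

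## 6. Conclusion

Without first-order ao-loops, random exploration suffices to learn a perfect hierarchical model. The experience required is essentially the hitting time multiplied by the description length of the upper layers. Higher-order loops do not affect this bound, whereas first-order loops can make the cost exponential.

It remains open whether the factor $\ell^6$ can be removed. Our results also do not cover unknown real-valued observation laws, or random state changes that the observations do not determine.

## Appendix

Throughout the Appendix, $E$ has no first-order ao-loop. A configuration is perfect for a state $x$ exactly when the two agree along every word possible from $x$. By the construction of $X$, two states of one fiber that agree along all possible words are equal.

### A1. Preliminary lemmas

The first lemma shows that the environment is reversible in essentially the sense of Angluin (1982).

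**Lemma A1.** *(a) If $x\ne y$ lie in one fiber and $q$ is possible from both, then $xq\ne yq$.*

*(b) A perfect model has at least $|X_b|$ configurations with belief $b$, for every $b$.*

*Proof.* (a) It suffices to treat $q=ao$. First consider extended states before the identification. Suppose that $ao$ takes $(s,b)$ and $(s',b)$, with $s\ne s'$, to the same extended state. Choose a word $u$ leading from there to $(s',b)$. Then $s\to_{aou}s'\to_{aou}s'$ is a first-order ao-loop, which is excluded.

Each transition therefore maps a class of identified states injectively into another class. By strong connectivity all classes have the same size, so these maps are onto. If $ao$ sent two classes of one fiber to the same class, two extended states would collide. This has just been excluded.

(b) Start from a state and a configuration that is perfect for it. Following a word to any $x\in X$ gives a configuration that is perfect for $x$. No configuration is perfect for two states of one fiber. ∎

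For a configuration $y$, let $\mathbb P_y$ denote exploration with observations drawn from the model's own laws. Put $p_t(x,y)=\mathbb P_x(\tau(x,y)\le t)$.

**Lemma A2.** *On the states and configurations with a given belief, $p_t$ is symmetric and satisfies the triangle inequality.*

*Proof.* A word along which $x$ and $y$ agree has the same probability from both. Summing over such words of length $t$ proves symmetry. Now suppose that $x$ and $z$ do not agree along a word. Either $x$ and $y$ do not agree along it, or they do and $y$ and $z$ do not. Words of length $t$ of these two kinds have total $\mathbb P_x$-probability at most $p_t(x,y)$ and $p_t(y,z)$, respectively. ∎

### A2. Proof of Theorem 1

Put

$$\varepsilon=\frac1{40\ell^2},\qquad \lambda=\frac{\varepsilon^2}{4\ell H}=\frac1{6400\,\ell^5H},\qquad d(x,y)=\mathbb E_x\,e^{-\lambda\tau(x,y)},$$

where $e^{-\infty}=0$. Since $d=(1-e^{-\lambda})\sum_{t\ge0}e^{-\lambda t}p_t$, it is a pseudometric on each fiber, with values in $[0,1]$.

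Let $\psi(u)=e^{-\ell u}-e^{-\ell}$. For $x\in X_b$, define vectors $g_x,v_x\in\mathbb R^{X_b}$ by

$$g_x(z)=c\,\psi(d(x,z)),\qquad v_x(z)=c\,e^{-\ell d(x,z)}.$$

The constant $c>0$ is chosen so that $\max_{x\in X}\|g_x\|=1$ in the Euclidean norm. Since $e^{-\ell}\le1/(4K)$, we have $\|v_x-g_x\|\le c/4\le g_x(x)\le1$. Hence

$$\|v_x\|\le2. \tag{A1}$$

Write $\rho(x,y)=\|g_x-g_y\|$ for $x,y$ in one fiber.

For a word $q$ possible from $x$, define a linear map $\Pi_{x,q}$ as follows. It sends the basis vector of $z$ to that of $zq$ if $x$ and $z$ agree along $q$, and to zero otherwise. By Lemma A1(a), its norm is at most 1. Define

$$\operatorname{err}(x,q)=\|g_{xq}-\Pi_{x,q}\,g_x\|.$$

Since $\Pi_{x,qu}=\Pi_{xq,u}\Pi_{x,q}$, we have

$$\operatorname{err}(x,qu)\le\operatorname{err}(x,q)+\operatorname{err}(xq,u). \tag{A2}$$

If $x$ and $y$ agree along $q$, then $\Pi_{x,q}=\Pi_{y,q}$, and so

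$$\rho(xq,yq)\le\rho(x,y)+\operatorname{err}(x,q)+\operatorname{err}(y,q). \tag{A3}$$

We write $x_t=xq_t$.

**Lemma A3.** *For every stopping time $\sigma$ with finite mean,*

$$\mathbb E_x\operatorname{err}(x,q_\sigma)^2\le\mathbb E_x\|g_{x_\sigma}\|^2-\|g_x\|^2+\frac{\varepsilon^2}{H}\,\mathbb E_x\sigma .$$

*Proof.* For $z$ in the fiber of $x$, put $\Delta(z)=d(x_\sigma,zq_\sigma)$ if $\tau(x,z)>\sigma$, and $\Delta(z)=1$ otherwise. The strong Markov property gives

$$d(x,z)\ge\mathbb E_x\big[e^{-\lambda\sigma}\Delta(z)\big]\ge\mathbb E_x\Delta(z)-\lambda\,\mathbb E_x\sigma .$$

The convex function $\psi$ lies above its tangent at $d(x,z)$. Therefore

$$c\,\mathbb E_x\psi(\Delta(z))\ge g_x(z)-\ell\lambda\,v_x(z)\,\mathbb E_x\sigma .$$

Because $\psi(1)=0$,

$$\langle\Pi_{x,q_\sigma}g_x,\ g_{x_\sigma}\rangle=\sum_z g_x(z)\,c\,\psi(\Delta(z)).$$

By (A1) and the Cauchy–Schwarz inequality, this inner product has mean at least $\|g_x\|^2-2\ell\lambda\mathbb E_x\sigma$. Now expand $\operatorname{err}(x,q_\sigma)^2$, and use $\|\Pi_{x,q_\sigma}g_x\|\le\|g_x\|$ and $4\ell\lambda=\varepsilon^2/H$. ∎

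**Lemma A4.** *The following statements hold.*

*(a) $\|g_x\|^2\ge1-\varepsilon^2$ for every state $x$.*

*(b) $\operatorname{err}(x,ao)\le\varepsilon$ for every transition $(x,a,o)$.*

*(c) If $\rho(x,y)\le1/2$, then $\gamma(x,a)=\gamma(y,a)$ for all $a$.*

*(d) $\mathbb P_x\big(\operatorname{err}(x,q_t)>4\ell\varepsilon\text{ for some }t\le2H\big)\le1/(4K)$ for every state $x$.*

*Proof.* (a) Apply Lemma A3 from a state whose vector has norm 1, and stop on reaching $x$. The mean stopping time is at most $H$, and the left side is nonnegative.

(b) The successive transitions form an irreducible Markov chain. Let $\pi$ be its stationary law. Every mean return time is at most $H$, so Kac's formula gives $\pi(x,a,o)\ge1/H$. Apply Lemma A3 with $\sigma=1$ and average over the stationary law of $x$. The two norm terms cancel, leaving

$$\sum_{(x,a,o)}\pi(x,a,o)\operatorname{err}(x,ao)^2\le\varepsilon^2/H.$$

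(c) Suppose that $\gamma(x,a)\ne\gamma(y,a)$. Let $V_x$ be the set of $z$ in their fiber with $\gamma(z,a)=\gamma(x,a)$, and define $V_y$ likewise. These sets are disjoint. For any possible $o$, parts (a) and (b) give

$$\|g_x|_{V_x}\|=\|\Pi_{x,ao}g_x\|\ge\|g_{xao}\|-\varepsilon\ge1-2\varepsilon>0.98.$$

Similarly $\|g_y|_{V_y}\|>0.98$, and so $\|g_y|_{V_x}\|<0.2$. Hence $\rho(x,y)>0.78$.

(d) Let $\sigma_1$ be the first $t$ with $\operatorname{err}(x,q_t)>3\varepsilon$. For $\sigma=\min\{\sigma_1,\lfloor2H\rfloor\}$, Lemma A3 and (a) give $\mathbb E_x\operatorname{err}(x,q_\sigma)^2\le3\varepsilon^2$. Thus $\mathbb P_x(\sigma_1\le2H)\le1/3$.

Restart this construction at time $\sigma_1$ from the current state, and repeat. This cuts the trajectory into segments. By (A2) and (b), every complete or incomplete segment has error at most $4\varepsilon$. By the strong Markov property, $\ell$ segments are completed by time $2H$ with probability at most $3^{-\ell}\le1/(4K)$. Otherwise each $q_t$ with $t\le2H$ consists of at most $\ell$ segments, and (A2) bounds its error by $4\ell\varepsilon$. ∎

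**Definition A1.** (*Cluster*) Join two states of the same fiber if their $\rho$-distance is at most $\eta$. The connected components are the *$\eta$-clusters*. Let $n_{\min}(\eta)$ and $n_{\max}(\eta)$ be their smallest and largest sizes over all fibers.

**Lemma A5.** *(a) If $\eta+8\ell\varepsilon\le1/2$, then $n_{\min}(\eta+8\ell\varepsilon)\ge n_{\max}(\eta)$.*

*(b) If $\eta+10\ell\varepsilon\le1/2$ and $n_{\max}(\eta)\ge2$, then $n_{\max}(\eta+10\ell\varepsilon)\ge2n_{\max}(\eta)$.*

*Proof.* Put $\eta'=\eta+8\ell\varepsilon$.

(a) Let $Z$ be a largest $\eta$-cluster, let $x\in Z$, and let $x^*$ be any state. Call a word $q$ *clean* if all members of $Z$ agree along it and $\operatorname{err}(y,u)\le4\ell\varepsilon$ for every $y\in Z$ and every prefix $u$ of $q$. The empty word is clean.

If $q$ is clean, (A3) shows that $Zq$ lies in one $\eta'$-cluster. By Lemma A4(c), all members of $Z$ then agree along every possible one-step extension of $q$.

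Consider the shortest prefix $u$ of a trajectory from $x$ that is not clean. By the preceding paragraph, all members of $Z$ agree along $u$, so $u$ has the same probability from each of them. Moreover, for some $y\in Z$, it is the shortest prefix with $\operatorname{err}(y,u)>4\ell\varepsilon$. For fixed $y$, no such word is a proper prefix of another. By Lemma A4(d) applied from $y$, those of length at most $2H$ have total probability at most $1/(4K)$.

Summing over $y\in Z$, we see that all prefixes up to time $2H$ are clean with probability at least $3/4$. By Markov's inequality, $x^*$ is visited by that time with probability at least $1/2$. Hence some clean word $q$ satisfies $xq=x^*$. The $\eta'$-cluster of $x^*$ contains $Zq$, which has $|Z|$ elements by Lemma A1(a).

(b) By Lemma A4(c), the states of an $\eta'$-cluster have the same one-step laws. By (A3) and Lemma A4(b), each possible pair $ao$ maps an $\eta'$-cluster into an $(\eta'+2\varepsilon)$-cluster.

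Suppose that these two partitions coincide. By induction, the states of a cluster then agree along all words, so every cluster is a singleton. This contradicts $n_{\max}(\eta)\ge2$. Therefore some $(\eta'+2\varepsilon)$-cluster contains two $\eta'$-clusters. By (a), its size is at least $2n_{\max}(\eta)$. Finally, $\eta'+2\varepsilon\le\eta+10\ell\varepsilon$. ∎

*Proof of Theorem 1.* We have $10\ell\varepsilon=1/(4\ell)$. If $n_{\max}(1/4)\ge2$, then $\ell$ applications of Lemma A5(b) give $n_{\max}(1/2)\ge2^{\ell+1}>K$, which is impossible. Hence $\rho(x,y)>1/4$ for all distinct $x,y$ in one fiber.

The triangle inequality for $d$ gives

$$|g_x(z)-g_y(z)|\le\big(e^{\ell d(x,y)}-1\big)\,v_x(z).$$

With (A1), this yields $1/4<2(e^{\ell d(x,y)}-1)$. Thus

$$d(x,y)\ge\frac{\ln(9/8)}{\ell}\ge\frac1{9\ell}.$$

Divide time into blocks whose lengths are independent of each other and of the trajectory, each distributed as $\zeta$ with $\mathbb P(\zeta\ge t)=e^{-\lambda t}$ for $t=0,1,\dots$. Then $\mathbb E\zeta\le1/\lambda$, and separation occurs in the first block with probability $d(x,y)$. If it does not occur, the two current states are still distinct by Lemma A1(a).

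Block $i$ is therefore needed with probability at most $(1-1/(9\ell))^{i-1}$, and this event is independent of its length. Summing over $i$ gives $\mathbb E_x\tau(x,y)\le9\ell/\lambda=57600\,\ell^6H$. ∎

### A3. Proof of Theorem 2

Put $W=57600\,\ell^6H$ and $L=\lfloor4W\rfloor$. By Theorem 1 and Markov's inequality, $p_L(x,x')\ge3/4$ for distinct states of one fiber. Since $H\le W$, any given transition is also used within $L$ steps with probability at least $3/4$.

**Lemma A6.** *Consider a model with at most $N$ configurations. If a configuration $y$ has the same belief as a state $x$ but is not perfect for $x$, then $p_{2L}(x,y)\ge1/6$.*

*Proof.* Assume that $p_{2L}(x,y)<1/6$. We show that $y$ is perfect for $x$.

Call a state and a configuration *close* if they have the same belief and their $p_L$-distance is at most $1/3$. By Lemma A2, each configuration is close to at most one state.

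Write $\tau=\tau(x,y)$, and put $y_t=yq_t$ for $t<\tau$. Let $F$ be the event that $x_t$ and $y_t$ fail to be close for some $t\le L$ with $t<\tau$. Stopping at the first such $t$ gives $\mathbb P_x(F)/3\le p_{2L}(x,y)$, so $\mathbb P_x(F)<1/2$. Also $\mathbb P_x(\tau\le L)<1/6$. Hence, with probability greater than $1/3$, we have $\tau>L$ and all pairs $(x_t,y_t)$ with $t\le L$ are close.

For each transition $(x',a,o)$, this event intersects the event that the transition is used within $L$ steps. So there is a configuration $y'$ close to $x'$ such that

$$\gamma(y',a)=\gamma(x',a)\quad\text{and}\quad y'ao\text{ is close to }x'ao. \tag{A4}$$

In particular, each of the $N$ states is close to some configuration. There are at most $N$ configurations, and each is close to at most one state. Closeness is therefore a bijection $f$ from states to configurations.

By (A4), $f$ preserves all laws and all transitions. Since $p_L(x,y)<1/6$, we have $y=f(x)$. Thus $y$ is perfect for $x$. ∎

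*Proof of Theorem 2.* Put $J=2|\mathcal M|/\alpha$. For a model $M$, let $Q_t$ be its likelihood after $t$ steps divided by the true likelihood. Then $\mathbb EQ_t\le1$.

Fix a minimal perfect $M^*\in\mathcal M$. Its ratio is always 1, so it is discarded only if some model has $Q_T>J$. By Markov's inequality and a union bound, this has probability at most $\alpha/2$.

Next fix $M\in\mathcal M$ with at most $N$ configurations. Let $I_t$ be the indicator that $Q_t>0$ and $M$ is not perfect at time $t$. It is nonincreasing in $t$.

Condition on the past and on the current action. If the predicted law equals the true law, the step leaves $\sqrt{Q_t}$ unchanged. Otherwise, by (1), it multiplies $\sqrt{Q_t}$ by a factor with conditional mean at most $1-\kappa$. If $I_t=1$, Lemma A6 shows that a step of the second kind occurs within the next $2L$ steps with probability at least $1/6$. Stopping at the first such step gives

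$$\mathbb E\big[I_{t+2L}\sqrt{Q_{t+2L}}\ \big|\ q_t\big]\le(1-\kappa/6)\,I_t\sqrt{Q_t}.$$

The process $I_t\sqrt{Q_t}$ is also a supermartingale, so

$$\mathbb E\big[I_T\sqrt{Q_T}\big]\le\exp\Big(-\frac\kappa6\Big\lfloor\frac T{2L}\Big\rfloor\Big).$$

Let $u=\kappa^{-1}\ln J$, and note that $u>1/2$. By (2), $T\ge88Wu\ge22Lu$. Hence $\lfloor T/(2L)\rfloor\ge9u$, and the last expectation is at most $J^{-3/2}$.

A retained model has $Q_T\ge1/J$, because $M^*\in\mathcal M$. By Markov's inequality, $M$ is both retained and imperfect at time $T$ with probability at most $J^{1/2}J^{-3/2}=1/J$. The sum of these probabilities over $\mathcal M$ is at most $\alpha/2$.

Thus, with probability at least $1-\alpha$, the model $M^*$ is retained and every retained model with at most $N$ configurations is perfect at time $T$. Step 4 returns one of these models. By Lemma A1(b), it has exactly $N$ configurations. ∎

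### A4. Proof of Theorem 3

Choose a labeling $\phi:X\to\{1,\dots,K\}$ that is injective on each fiber and gives label 1 to the state at time 0. For each $x\in X_b$ and each action $a$, let row $(b,a,\phi(x))$ predict $\gamma(x,a)$ and move to $\phi(xao)$ on observation $o$. The configurations of this layer are exactly the pairs $(b,\phi(x))$ with $x\in X_b$. It is therefore minimal perfect, and it has $N|A|$ rows.

Now take a minimal perfect layer with $R^*$ rows. It has no unreachable row, since such a row could be deleted. Each of its beliefs is thus the initial belief or a successor listed in a row, so it has at most $rR^*+1$ beliefs. After renaming them, we obtain a member $M^*$ of $\mathcal M_R$.

There are at most $|B||A||\Gamma|(rR+1)^{r+1}$ possible rows, counted with their contents. Hence

$$|\mathcal M_R|\le\big(2|B||A||\Gamma|(rR+1)^{r+1}\big)^R,$$

and Theorem 2 applies. On the successful event in its proof, $M^*$ is retained. The tie-breaking rule then gives at most $R^*$ rows. ∎

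### A5. Proof of Theorem 4

We first construct a labeling that OPM transitions preserve. This step refines the x-block construction of Itoh *et al.*

Form a directed graph on the beliefs with nonempty fibers, with one edge for each OPM pair. Every edge has an edge in the opposite direction, so the components are strongly connected. By Lemma A1(a), each edge maps its source fiber injectively into its target fiber. Within a component, these maps are therefore bijections.

The word of a closed walk at $b$ is possible from every extended state of the region with belief $b$, so it defines a self-map of these states. As there are no ao-loops, this map has no cycle of length at least 2, and it sends no point to a different fixed point. Such a map on a finite set is the identity. The closed walk hence acts as the identity on $X_b$.

In each component, label one fiber injectively from $\{1,\dots,K\}$ and transport the labels along paths. Two paths with the same endpoints give the same bijection, since a common return path turns both into the identity. So the labeling is well defined, and every OPM transition preserves it. Permute the labels so that the state at time 0 has label 1.

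Apply the construction of Section A4 to this labeling and delete the rows of OPM pairs. The layer remains minimal perfect, because these pairs preserve the label and $M^1$ predicts them correctly.

Let $\mathcal M$ be the class of second layers with one row for each element of $D\times\{1,\dots,k\}$. After adding unused rows, the layer just constructed belongs to $\mathcal M$. Moreover, $|\mathcal M|\le(k|O|)^{k|D|}$. By Theorem 2 with $\alpha/2$ in place of $\alpha$, every error-free member of $\mathcal M$ with the fewest configurations is perfect at time $T$, except on an event of probability at most $\alpha/2$.

It remains to check the estimated OPM pairs. Select one transition for each OP pair. For each other pair with a nonempty fiber, select two transitions with different observations. If all selected transitions occur in the history, the estimated OP and OPM pairs are correct, and the pairs occurring in $h'$ are exactly those of $D$.

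At most $2|B||A|$ transitions are selected. Each is used in any block of $\lfloor2H\rfloor$ steps with conditional probability at least $1/2$. The probability of missing one of them is therefore at most

$$2|B||A|\,2^{-\lfloor T/(2H)\rfloor}\le\alpha/2.$$

Outside these two failure events, the procedure chooses, up to unused rows, an error-free member of $\mathcal M$ with the fewest configurations. That model is perfect. The last assertion of the theorem follows from Lemma A1(b). ∎
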